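# A quasi-polynomial approximation scheme for ordered Boolean matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered Boolean matrix factorization (OBMF) asks for an order of the rows and columns of a binary $n\times m$ matrix, together with $k$ contiguous, possibly overlapping tiles whose union is as close to the matrix as possible. Tatti and Miettinen, who introduced the problem, showed that its error has no multiplicative approximation unless P = NP, and proposed a heuristic.

We give an approximation scheme that works on arbitrary data. For fixed $\varepsilon,\delta>0$, it finds both orders and $O(k^{1+\delta})$ tiles that make at most $\varepsilon nm$ more errors than the best $k$ tiles. It runs in $k^{O(\log k)}(nm)^{O(1)}$ time. This is nearly optimal: under the Exponential Time Hypothesis, the exponent $\log k$ cannot be lowered to $(\log k)^{1-\gamma}$, even if we allow any fixed polynomial number of tiles. For nearly noiseless data, $O(k\log^4k)$ tiles suffice. The scheme extends to the cyclic and symmetric factorizations used for edge bundling.

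## 1 Introduction

A Boolean matrix factorization describes binary data as a union of $k$ tiles. Such a description is hard to draw, because the tiles may be scattered over the matrix. Tatti and Miettinen [20] therefore required that one order of the rows and one order of the columns make all tiles contiguous. For an adjacency matrix, the tiles then become ribbons in a linear or circular drawing of the graph.

They proved that recognizing a zero-error solution is NP-complete, and designed a greedy heuristic based on pq-trees. This leaves a basic question open. If the data has a good picture with $k$ tiles, can we find an almost equally good picture with about as many tiles?

Existing tools give two unsatisfying answers. We can enumerate all arrangements of $k$ tiles, which takes time exponential in $k$. Alternatively, we can cluster the rows and the columns and use one tile per block. This loses a constant factor in the error, and it needs $\Theta(k^2)$ tiles, since $k$ rectangles can cut a matrix into that many blocks. To get close to $k$ tiles we must recover the orders at many scales simultaneously, and we must let tiles of very different shapes overlap.

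We show that this can be done in quasi-polynomial time, with $O(k^{1+\delta})$ tiles and an arbitrarily small additive loss. We replace each order by a hierarchy of constant depth, and use only tiles that pair a fine level of one hierarchy with a coarse level of the other. The main step is a sampling lemma. It states that $O(\log k)$ columns, arranged in a tree, can stand in for the whole column hierarchy while we optimize the rows. We enumerate these trees and fit the rows to each of them.

We also prove that quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH), and that a multiplicative version of the scheme is NP-hard.

Section 2 defines the problem and states the main results. Section 3 presents the scheme, and Section 4 reduces the number of tiles for nearly noiseless data. Lower bounds follow in Section 5 and the cyclic and symmetric variants in Section 6. We discuss related work in Section 7 and conclude in Section 8. The proofs are collected in Appendix A.

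## 2 Preliminary notation and problem definitions

### 2.1 Notation

The Boolean matrix product is denoted by $\circ$. Following [20], a binary matrix is *unimodal* if some order of its columns makes the ones in every row consecutive. We call $Z$ *$k$-ordered* if $Z=X^T\circ Y$ for unimodal $X$ and $Y$ with at most $k$ rows. Equivalently, after reordering, $Z$ is a union of at most $k$ contiguous tiles. Such a matrix has at most $2k+1$ distinct rows and at most $2k+1$ distinct columns.

Throughout, $D$ is the $n\times m$ input and $2\le k\le nm$. We measure a set of entries by the fraction of the matrix that it occupies. Accordingly,
$$
\operatorname{err}(Z)=\frac{\|D-Z\|_F^2}{nm},\qquad 
\operatorname{opt}_k=\min\{\operatorname{err}(Z): Z\text{ is $k$-ordered}\}.
$$

### 2.2 Problem definition and main results

**Problem 1 (OBMF [20]).** Given $D$ and $k$, find a $k$-ordered matrix $Z$, together with its factors, that minimizes $\operatorname{err}(Z)$.

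Our main result is the following. All algorithms in this paper are deterministic and output the factors.

**Theorem 2.1.** *For all fixed $\varepsilon,\delta>0$, we can find in $k^{O(\log k)}(nm)^{O(1)}$ time an $O(k^{1+\delta})$-ordered matrix $Z$ with $\operatorname{err}(Z)\le\operatorname{opt}_k+\varepsilon$.*

If the noise level $\operatorname{opt}_k$ is bounded below by a constant, this is also a multiplicative scheme. If instead the noise is small, a polylogarithmic increase in the number of tiles is enough.

**Theorem 2.2.** *Let $0<\varepsilon\le 1/32$ and assume that $\operatorname{opt}_k\le\varepsilon^9$. In $\exp\big((\log(nm)/\varepsilon)^{O(1)}\big)$ time we can find an $O\big(k\varepsilon^{-2}\log^4(k/\varepsilon)\big)$-ordered matrix $Z$ with $\operatorname{err}(Z)\le32\varepsilon$.*

Neither the running time nor the additive error in Theorem 2.1 can be improved substantially, even with many more tiles.

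**Theorem 2.3.** *For every integer $\kappa\ge1$ there is $\varepsilon>0$ such that the following hold.*

*(a) Assume ETH and let $0<\gamma<1$. No algorithm with running time $2^{O((\log nm)^{2-\gamma})}$ always finds a $k^\kappa$-ordered $Z$ with $\operatorname{err}(Z)\le\operatorname{opt}_k+\varepsilon$. In particular, time $k^{O((\log k)^{1-\gamma})}(nm)^{O(1)}$ is not enough.*

*(b) It is NP-hard to find a $k^\kappa$-ordered $Z$ with $\operatorname{err}(Z)\le(1+\varepsilon)\operatorname{opt}_k$.*

## 3 Approximation scheme

### 3.1 Expressing orders with hierarchies

A *hierarchy* of depth $h$ on the rows is a sequence of partitions, called levels $0,\dots,h$. Level $0$ has one part, and each later level refines the previous one. The parts are the nodes of a rooted tree. In an *$(r,B)$-hierarchy* the root has at most $rB$ children and every other node has at most $B$. Column hierarchies are defined in the same way.

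Given a row hierarchy and a column hierarchy of depth $h$, a *cell* is the product of a row node at level $a$ and a column node at level $h-a$, for some $0\le a\le h$. Depth-first orders make all cells contiguous. Two $(r,B)$-hierarchies have at most $(h+1)r^2B^h$ cells, so any union of their cells is $(h+1)r^2B^h$-ordered.

Conversely, cells approximate arbitrary contiguous tiles.

**Lemma 3.1.** *Let $Z$ be $k$-ordered, $B\ge2$ and $h\ge1$. There are $(1,B)$-hierarchies of depth $h$ such that the cells contained in $Z$ cover all of $Z$ except for a set of measure at most $4k(h+2)B^{1-h}$.*

We will take $B$ of order $k^{1/(h-1)}$, which gives $O(k^{1+1/(h-1)})$ cells.

### 3.2 Compressing the data

Let $W_{ij}=1-2D_{ij}$. For a uniformly random entry $(i,j)$,
$$
\operatorname{err}(Z)=\mathbb E[1-D_{ij}]-\mathbb E[W_{ij}(1-Z_{ij})].\tag{1}
$$
Thus we want to maximize the weight of the *uncovered* entries. We first reduce the number of distinct rows and columns of $W$ to a polynomial in $k$.

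**Lemma 3.2.** *Given $W\in[-1,1]^{n\times m}$, an integer $K$ and $\zeta>0$, we can compute in time polynomial in $n,m,K,1/\zeta$ a matrix $\overline W\in[-1,1]^{n\times m}$ with at most $(K+1)^{16/\zeta^4}$ distinct rows and columns such that*
$$\big|\mathbb E[(W_{ij}-\overline W_{ij})F_{ij}]\big|\le2\zeta$$
*for every $F\in[0,1]^{n\times m}$ with at most $K$ distinct rows and at most $K$ distinct columns.*

In the next two subsections, $W$ is any matrix with entries in $[-1,1]$. We append a *dummy* row and a dummy column, both zero, and let $\rho\ge2$ bound the numbers of distinct rows and columns.

### 3.3 Replacing a hierarchy with a sample

It is convenient to treat hierarchies and samples as objects of the same kind. A *row tree* of depth $0$ is a probability distribution on the rows. A row tree of depth $h$ is a finite list of row trees of depth $h-1$, its children, with a probability distribution on that list.

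A random walk down a row tree $\mathcal A$ visits nodes $A_0,\dots,A_h$ and then draws a row $i$. Likewise, a walk down a column tree $\mathcal C$ gives $C_0,\dots,C_h$ and a column $j$. A hierarchy is the tree whose walk follows a uniformly random element. As before, a cell is a pair of nodes whose levels add up to $h$.

Taking the two walks to be independent, we define
$$
\operatorname{val}(\mathcal A,\mathcal C)=\max_z\ \mathbb E\Big[W_{ij}\,\mathbf 1\{(A_a,C_{h-a})\notin z\text{ for all }a\}\Big],
$$
where $z$ ranges over sets of cells. This number lies in $[0,1]$.

Let $h\ge1$, and let $u$ be a set of level-$h$ nodes of $\mathcal A$. We write $\operatorname{val}_u$ for the same maximum, restricted to those $z$ that pair the column root with exactly the nodes in $u$. Let $\mathcal A^u$ be the tree of depth $h-1$ obtained by forgetting level $h$ and drawing the dummy row whenever $A_h\in u$. Every remaining cell belongs to exactly one child of $\mathcal C$. Hence
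$$
\operatorname{val}=\max_u\operatorname{val}_u,\qquad
\operatorname{val}_u(\mathcal A,\mathcal C)=\mathbb E_{\mathcal C'}\operatorname{val}(\mathcal A^u,\mathcal C'),\tag{2}
$$
where $\mathcal C'$ is a random child of $\mathcal C$.

A *probe* of shape $(N_0,\dots,N_h)$ is a tree in which every subtree of depth $a\ge1$ has $N_a$ equally likely children, and every subtree of depth $0$ is uniform on a list of $N_0$ elements. A column probe is thus specified by a list of $N_0\cdots N_h$ columns.

**Lemma 3.3.** *Fix $h\ge1$ and $\zeta>0$. There is an explicit shape with $N_0\cdots N_h=O(\log\rho)$ that has the following property. For all trees $\mathcal A^*$ and $\mathcal C$ of depth $h$, some column probe $T$ of this shape satisfies*
$$
\operatorname{val}(\mathcal A^*,\mathcal C)-\operatorname{val}_u(\mathcal A,\mathcal C)\ \le\ \operatorname{val}(\mathcal A^*,T)-\operatorname{val}_u(\mathcal A,T)+\zeta
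$$
*simultaneously for every row tree $\mathcal A$ of depth $h$ and every $u$.*

In words, any row tree that competes with $\mathcal A^*$ on the probe also competes with it on $\mathcal C$. This holds although a row tree has far more free parameters than the probe has columns. Identical columns are interchangeable, so there are only $\rho^{O(\log\rho)}$ probes to try.

### 3.4 Finding the hierarchies and the tiles

Fitting a hierarchy to a probe is an instance of the following problem. We are given a label set $\Sigma$ and, for each row $i$, a function $g_i:\Sigma^{h+1}\to[-G,1]$, where $G\ge0$. A *labelled hierarchy* assigns a label to each node. Its *payoff* is the average over $i$ of $g_i(\sigma_0,\dots,\sigma_h)$, where $\sigma_a$ is the label of the level-$a$ node containing $i$.

**Lemma 3.4.** *Let $0<\zeta<1$ and $r=\lceil h\ln((G+1)/\zeta)\rceil$. Using $(rB|\Sigma|)^{O(h)}n^{O(1)}$ operations and function evaluations, we can find a labelled $(r,B)$-hierarchy whose payoff is at least that of the best labelled $(1,B)$-hierarchy minus $\zeta$.*

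To fit the rows to a probe $T$, let the labels be sets of nodes of $T$, and put
$$
g_i(\sigma_0,\dots,\sigma_h)=\mathbb E\big[W_{ij}\,\mathbf 1\{C_{h-a}\notin\sigma_a\text{ for all }a\}\big],\tag{3}
$$
with the expectation over a walk in $T$. Then $G=1$ and $|\Sigma|=\rho^{O(1)}$. The best labelling of a hierarchy $\mathcal A$ has payoff $\operatorname{val}(\mathcal A,T)$.

Once both hierarchies are known, we still have to choose among overlapping cells. Probes solve this problem as well.

**Lemma 3.5.** *Fix $h$ and $\zeta>0$. Given trees $\mathcal A$ and $\mathcal C$ of depth $h$, we can find a set of cells of value at least $\operatorname{val}(\mathcal A,\mathcal C)-h\zeta$. The running time is $\rho^{O(\log\rho)}$ times a polynomial in the input size.*

The complete scheme is Algorithm 1. Its parameters are set in the proof of Theorem 2.1.

> **Algorithm 1.** Approximation scheme for OBMF.
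> 1. Compress $W$ (Lemma 3.2).
> 2. Fit a row hierarchy to every column probe (Lemma 3.4).
> 3. Fit a column hierarchy to every row probe (Lemma 3.4).
> 4. For every pair of hierarchies from steps 2 and 3, select cells (Lemma 3.5).
> 5. Return the union of cells with the smallest error.

## 4 Fewer tiles for nearly noiseless data

A polylogarithmic increase in tiles calls for $B=2$ and $h=O(\log k)$. At that depth the probes of Lemma 3.3 are too large. When the noise is small, however, we can judge every cell separately.

Call a cell *$\theta$-clean* if at most a $\theta$-fraction of its entries are zeros of $D$. Let $U_\theta$ be the union of all $\theta$-clean cells. Let $\operatorname{cov}_\theta(\mathcal A,\mathcal C)$ be the measure of the ones of $D$ inside $U_\theta$. Errors do not accumulate over the levels.

**Lemma 4.1.** *For any two hierarchies and any $\theta>0$:*

*(a) The zeros of $D$ inside $U_\theta$ have measure at most $2\sqrt\theta$.*

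*(b) If a set of entries has measure $\tau$, then the cells in which its density exceeds $\theta$ have a union of measure at most $4\tau/\theta^2$.*

It therefore suffices to find hierarchies whose clean cells cover most of the ones. We again treat one side at a time.

**Lemma 4.2.** *Let $0<\theta\le\varepsilon\le1/2$ and $h\ge1$. In $\exp\big((h\log(nm)/\theta)^{O(1)}\big)$ time we can compute a list of $(r,2)$-hierarchies of depth $h$ on the rows, with $r=O(h\log(1/\theta))$, that has the following property. For every $(1,2)$-hierarchy $\mathcal A^*$ and every column hierarchy $\mathcal C$, both of depth $h$, some $\mathcal A$ on the list satisfies*
$$\operatorname{cov}_{6\theta/\varepsilon}(\mathcal A,\mathcal C)\ge\operatorname{cov}_\theta(\mathcal A^*,\mathcal C)-7\varepsilon .$$

## 5 Lower bounds

### 5.1 Projection games

A *projection game* consists of a bipartite graph with edge set $E$, an alphabet $[R]$, and a map $\pi_e:[R]\to[R]$ for every edge. A labelling of the vertices satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges that one labelling satisfies.

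**Theorem 5.1 (Moshkovitz and Raz [17]; see also [15, Theorem 10]).** *For every $s>0$ there is a polynomial-time reduction that maps a 3SAT formula with $\nu$ clauses to a biregular projection game of size $\nu^{1+o(1)}$, over an alphabet of constant size. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $s$.*

ETH implies that such formulas cannot be decided in $2^{o(\nu)}$ time [14].

A *grouped game* is a projection game on a simple regular graph with $N$ vertices per side, with the following extra structure. Each side is padded with isolated vertices and split into $p$ groups of size $q$, where $pq\le2N$. An edge is *lonely* if no other edge joins the same two groups. We require that at least half of the edges are lonely.

**Lemma 5.2.** *For every $s>0$ there is a prime $R$ such that 3SAT reduces to deciding whether a grouped game over $[R]$ has value $1$ or at most $s$. The reduction can be done*

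*(a) in $2^{o(\nu)}$ time, with $|E|\le\nu^{1+o(1)}$, $q=\nu^{1/2\pm o(1)}$ and at least $p^2/32$ lonely edges, or*

*(b) in polynomial time, with $q=1$.*

### 5.2 Encoding labels as sorting keys

We give each row one attribute for every possible label of every vertex in its group. Choosing a label will correspond to sorting the rows by that attribute. A polynomial number of tiles allows sorting by only a few attributes per vertex.

Identify $[R]$ with the field $\mathbb F_R$, and let $b$ and $w$ be integers. Each left group has its own *band* of rows. The band contains one row for every choice of
$$x_0\in\mathbb F_R^w\quad\text{and}\quad x_{u,a}\in\mathbb F_2^b\qquad(u\text{ in the group},\ a\in[R]).$$
Each right group has a band of columns, with coordinates $y_0$ and $y_{v,a}$.

The block formed by two bands is *active* if a lonely edge $e=(u,v)$ joins their groups. In that block we set
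$$
\chi_a=(-1)^{\langle x_{u,a},\,y_{v,\pi_e(a)}\rangle},\qquad \xi=\langle x_0,y_0\rangle\in\mathbb F_R,\qquad D_{ij}=\frac{1+\chi_\xi}{2}.
$$
All other blocks are zero. Let $\mu$ be the measure of the active blocks.

Given $\kappa$, put $\ell=10\kappa$ and $s=10^{-9}\ell^{-5}$. Let $b$ be the least integer such that
$$b\ge2R,\qquad (2^R+4)R\,2^{-b/4}\le0.05,\qquad 2^{bq}\ge|E|.$$
Put $k=8^{bq}$ and $L=16^{\kappa bq}$, so that $L\ge2k^\kappa+1$. Let $w$ be the least integer with $R^w\ge400R^4L$.

**Lemma 5.3.** *If the game has value $1$, then $\operatorname{opt}_k\le\mu(1/2-0.45/R)$. If it has value at most $s$, then every binary $Z$ with at most $L$ distinct rows and at most $L$ distinct columns has $\operatorname{err}(Z)\ge\mu(1/2-0.15/R)$.*

## 6 Cyclic and symmetric decompositions

Tatti and Miettinen consider three more variants. In the *cyclic* variant, tiles may wrap around the border of the matrix. In the *symmetric* variant, a symmetric $D$ is approximated by $(X^T\circ Y)\vee(Y^T\circ X)$, where the stacked matrix $[X;Y]$ is unimodal. The last variant is both cyclic and symmetric, and corresponds to drawing a graph on a circle with $k$ ribbons.

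Symmetry needs an extra idea, because the rows and the columns must share one order. Combining two independently found hierarchies could square the number of nodes. We instead split the vertices into a constant number of groups and find one hierarchy per group.

**Theorem 6.1.** *Theorem 2.1 also holds for the cyclic, the symmetric and the cyclic symmetric variants.*

## 7 Related work

The closest work is that of Tatti and Miettinen [20], whose algorithm solves a single step optimally but has no overall guarantee. Gionis et al. [11] find contiguous tiles after the orders have been fixed. Marette et al. [16] give heuristics for ordering a matrix after the tiles have been fixed. We know of no earlier approximation scheme for OBMF with running time subexponential in $k$ and a subquadratic number of tiles.

*Boolean matrix factorization* without an order has multiplicative approximation schemes [5, 9, 21], whose running times are at least exponential in $k$. For *biclustering*, Puolamäki et al. [19] show that clustering the rows and the columns separately loses a factor of at most $1+\sqrt2$, on top of the loss of the clustering algorithm. With $2k+1$ clusters per side, this gives the $O(k^2)$-tile baseline mentioned in the introduction.

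Our algorithms build on *exhaustive sampling* for dense problems [4] and its quasi-polynomial versions for arrangement problems [3] and free games [1]. Lemma 3.3 is in the spirit of the subsampling theorems in [1, 2]. Here, however, the variables are indexed by pairs of nodes, and the hierarchy that defines them is itself unknown. Lemma 3.4 adapts the recursive greedy method of [6, 7], and Lemma 3.2 uses the energy increment argument of Frieze and Kannan [10]. Lemma 4.1 is a discrete form of known estimates for the strong maximal function; part (a) is a Solyanik estimate [13].

In the lower bound, the grouping follows *birthday repetition* [1, 15]. We use inner products in the manner of two-source extraction [8] and of lifting in communication complexity [12].

## 8 Conclusions

We showed that OBMF and its three variants admit additive approximation schemes with an almost linear number of tiles, on arbitrary data. For OBMF, ETH implies that the exponent $\log k$ in the running time is optimal up to a factor of $(\log k)^{o(1)}$.

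The results are theoretical. The constant in that exponent is doubly exponential in $1/\delta$, so Algorithm 1 does not replace a practical heuristic. The main open question is whether $k\,\mathrm{polylog}\,k$ tiles suffice at every noise level, as they do at low noise by Theorem 2.2.

## A Proofs

### A.1 The approximation scheme

**Proof of Lemma 3.1.** Number the rows $0,\dots,n-1$ in an order that makes the tiles contiguous. At level $a$, group the rows $i$ by the value of $\lfloor B^ai/n\rfloor$. This is a $(1,B)$-hierarchy whose level-$a$ nodes are intervals of at most $\lceil n/B^a\rceil$ rows. Treat the columns in the same way.

Fix a tile $I\times J$. Call $i\in I$ *$a$-bad* if its level-$a$ node is not contained in $I$. At most two level-$a$ nodes meet $I$ without being contained in it, and each has fewer than $n/B^a$ rows in $I$. Hence at most a $2B^{-a}$-fraction of all rows are $a$-bad. Declare every row of $I$ to be $(-1)$-bad, so that the bound also holds for $a=-1$. Define bad columns similarly.

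Suppose that $(i,j)\in I\times J$ lies in no cell contained in the tile. Let $a\in\{-1,\dots,h\}$ be the largest index for which $i$ is $a$-bad. Then $j$ is $(h-a-1)$-bad. For $a=h$ this holds by convention. For $a<h$ it holds because the level-$(a+1)$ node of $i$ is contained in $I$. Such entries therefore have measure at most
$$\sum_{a=-1}^h2B^{-a}\cdot2B^{-(h-a-1)}=4(h+2)B^{1-h}.$$
Summing over the tiles proves the lemma. ∎

**Proof of Lemma 3.2.** We use the inner product $\langle M,F\rangle=\mathbb E[M_{ij}F_{ij}]$ and its norm. We identify a row partition $P$ with the orthogonal projection that averages the rows within each part.

Start with the trivial partition $P$. Let $M=W-PW$, and for a set $I$ of rows define
$$f(I)=\mathbb E_i\max\Big(0,\ \max_{c\in I}\mathbb E_j[M_{ij}M_{cj}]\Big),\qquad f(\emptyset)=0.$$
This function is monotone and submodular. The greedy algorithm finds a set $I$ of at most $K$ rows that achieves at least half of the maximum over such sets [18].

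If $f(I)>\zeta^2/2$, let $H$ be the matrix whose $i$th row is the maximizing row $M_c$, or zero if no choice is positive. Refine $P$ to $P'$ according to the at most $K+1$ distinct rows of $H$. Then $\langle P'W-PW,H\rangle=\langle M,H\rangle>\zeta^2/2$ and $\|H\|\le2$. Therefore
$$\|P'W\|^2-\|PW\|^2=\|P'W-PW\|^2>\zeta^4/16.$$
Replace $P$ by $P'$ and repeat. Since $\|PW\|\le1$, there are at most $16/\zeta^4$ refinements.

We claim that, at the end, $|\langle M,F\rangle|\le\zeta$ for every $F\in[0,1]^{n\times m}$ with at most $K$ distinct rows. Otherwise the row partition $P^*$ of $F$ has $\|P^*M\|>\zeta$. Choosing one random row from each part of $P^*$ gives a set $I$ with
$$\mathbb Ef(I)\ge\langle M,P^*M\rangle=\|P^*M\|^2>\zeta^2,$$
so the procedure would not have stopped.

Compute a column partition $Q$ in the same way, and set $\overline W=PWQ$. Then
$$\langle W-\overline W,F\rangle=\langle W-PW,F\rangle+\langle W-WQ,PF\rangle .$$
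The matrix $PF$ has entries in $[0,1]$ and at most $K$ distinct columns. Both terms are thus at most $\zeta$ in absolute value. ∎

**Proof of Lemma 3.3.** Let $\eta=\zeta/2^{h+1}$ and $e_a=(2^{a+1}-1)\eta$, so that $e_a=2e_{a-1}+\eta$ and $e_h\le\zeta$. Put $s_{-1}=1$ and
$$
N_a=\lceil s_{a-1}/\eta^2\rceil,\quad s_a=N_as_{a-1}\quad(0\le a<h),\qquad N_h=\lceil s_{h-1}\ln\rho/\eta^2\rceil .
$$
Only $N_h$ depends on $\rho$, so the shape has size $O(\log\rho)$.

A *sample* of a depth-$0$ tree consists of $N_0$ independent draws from it. A sample of a depth-$a$ tree is obtained by drawing $N_a$ children independently and sampling each of them independently. A sample is a random probe.

If $T$ is a sample of $\mathcal C$, then at every depth
$$\operatorname{val}(\mathcal A,\mathcal C)\le\mathbb E_T\operatorname{val}(\mathcal A,T).\tag{4}$$
Indeed, every node of $T$ is a copy of a node of $\mathcal C$, so we may copy an optimal set of cells to $T$. Averaged over $T$, a walk in $T$ is distributed as a walk in $\mathcal C$.

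We prove by induction that, at every depth $a<h$,
$$\mathbb E_T\operatorname{val}(\mathcal A,T)\le\operatorname{val}(\mathcal A,\mathcal C)+e_a.\tag{5}$$
Both (4) and (5) are statements about all matrices $W$. They therefore also apply with the rows and columns exchanged.

For $a=0$, the value is the positive part of the mean weight. Sampling changes this mean by at most $N_0^{-1/2}\le\eta$ in expected absolute value, which gives (5).

Now let $1\le a\le h$ and assume (5) at depth $a-1$. The children $T_1,\dots,T_N$ of $T$, where $N=N_a$, are independent and identically distributed. Let $T'$ be another independent copy. For a row tree $S$ of depth $a-1$, define
$$\operatorname{dev}(S)=\frac1N\sum_{t}\operatorname{val}(S,T_t)-\mathbb E_{T'}\operatorname{val}(S,T').$$
The values lie in $[0,1]$. By Hoeffding's lemma, any fixed family $\mathcal F$ of row trees satisfies
$$\mathbb E_T\max_{S\in\mathcal F}\operatorname{dev}(S)\le\sqrt{\ln|\mathcal F|/(2N)}.\tag{6}$$

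Fix $T$, $\mathcal A$ and $u$, and let $S^u$ be a sample of $\mathcal A^u$. Then
$$
\begin{aligned}
\operatorname{val}_u(\mathcal A,T)&=\frac1N\sum_t\operatorname{val}(\mathcal A^u,T_t)
\ \le\ \mathbb E_{S^u}\frac1N\sum_t\operatorname{val}(S^u,T_t)\\
&=\mathbb E_{S^u}\mathbb E_{T'}\operatorname{val}(S^u,T')+\mathbb E_{S^u}\operatorname{dev}(S^u)\\
&\le\operatorname{val}_u(\mathcal A,\mathcal C)+2e_{a-1}+\mathbb E_{S^u}\operatorname{dev}(S^u).
\end{aligned}\tag{7}
$$
The first line uses (2), and (4) for rows. For the last line, condition on the child $\mathcal C'$ from which $T'$ is sampled, apply (5) once to each side, and use (2).

Suppose that $a<h$. We can generate the samples $S^u$ for all $u$ together. Draw $S^\emptyset$, remembering the level-$a$ node from which each of its $s_{a-1}$ rows came. To obtain $S^u$, replace the rows that came from $u$ by the dummy row. Given $S^\emptyset$, every $S^u$ thus belongs to one family of at most $2^{s_{a-1}}$ probes, and this family does not depend on $T$. Moving the maximum inside the expectation over the samples and applying (6), we get
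$$\mathbb E_T\max_u\mathbb E_{S^u}\operatorname{dev}(S^u)\le\sqrt{s_{a-1}/N_a}\le\eta.$$
Maximizing (7) over $u$ and averaging over $T$ now proves (5) at depth $a$.

Finally, let $a=h$. Up to identical rows, there are at most $\rho^{s_{h-1}}$ row probes of shape $(N_0,\dots,N_{h-1})$. Let $\Delta(T)$ be the maximum of $\operatorname{dev}$ over all of them. By (6), $\mathbb E\Delta(T)\le\eta$. Together with (4), this shows that some $T$ satisfies
$$\operatorname{val}(\mathcal A^*,\mathcal C)\le\operatorname{val}(\mathcal A^*,T)-\Delta(T)+\eta .$$
For this $T$, inequality (7) gives, for all $\mathcal A$ and $u$,
$$-\operatorname{val}_u(\mathcal A,\mathcal C)\le-\operatorname{val}_u(\mathcal A,T)+2e_{h-1}+\Delta(T).$$
Adding the two inequalities proves the lemma. ∎

**Proof of Lemma 3.4.** For $\Pi\subseteq\Sigma^{h+1}$ let
$$f(\Pi)=\mathbb E_i\max_{\sigma\in\Pi}\big(g_i(\sigma)+G\big),\qquad f(\emptyset)=0.$$
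This function is monotone and submodular, with values in $[0,G+1]$.

We define a *bush* below a prefix $(\sigma_0,\dots,\sigma_a)$ recursively. For $a=h$ it is the set containing only that sequence. For $a<h$ it is a union of at most $B$ bushes, each below some extension of the prefix by one label. The label sequences of a labelled $(1,B)$-hierarchy form a bush $\Pi^*$ below its root label, and its payoff is at most $f(\Pi^*)-G$.

Given a prefix $(\sigma_0,\dots,\sigma_a)$ and a set $\Pi_0$, we claim that we can find a bush below the prefix whose marginal gain over $\Pi_0$ is at least $1/(h-a+1)$ times the best possible. This is trivial for $a=h$.

For $a<h$, put $\alpha=1/(h-a)$, start from $\Pi=\Pi_0$ and perform $B$ rounds. In each round, try every next label, solve the problem recursively over the current $\Pi$, and add the best result to $\Pi$. Let $\Pi^*$ be the best bush, and call $f(\Pi_0\cup\Pi^*)-f(\Pi)$ the *gap*. By monotonicity and submodularity, one of the bushes forming $\Pi^*$ has marginal gain at least $1/B$ times the gap. Each round therefore multiplies a positive gap by at most $1-\alpha/B$. After $B$ rounds, the fraction of the best gain that we have obtained is at least
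$$1-e^{-\alpha}\ge\frac{\alpha}{1+\alpha}=\frac1{h-a+1}.$$
This proves the claim.

At the root, try every $\sigma_0$ and run $rB$ rounds, starting from the empty set. Here $\alpha=1/h$, so the final gap is at most $(G+1)e^{-r/h}\le\zeta$.

The accepted recursive calls form a labelled tree with $rB$ children at the root and $B$ children at every other inner node. Assign each row to a leaf that maximizes $g_i$, and delete the empty nodes. This gives a labelled $(r,B)$-hierarchy with payoff $f(\Pi)-G$. The recursion has depth $h$ and branching at most $rB|\Sigma|$, which gives the time bound. ∎

**Proof of Lemma 3.5.** For $h=0$ there is only one cell, and we try both choices.

For $h\ge1$, enumerate the probes $T$ of Lemma 3.3. For each $T$, compute an optimal labelling of $\mathcal A$ for the payoff (3) by dynamic programming. A state consists of a node and the labels of its ancestors, so there are $\rho^{O(1)}$ states per node. The labelling gives a set $u$ with $\operatorname{val}_u(\mathcal A,T)=\operatorname{val}(\mathcal A,T)$.

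By Lemma 3.3 with $\mathcal A^*=\mathcal A$, one of these sets has $\operatorname{val}_u(\mathcal A,\mathcal C)\ge\operatorname{val}(\mathcal A,\mathcal C)-\zeta$. For each candidate $u$, solve $(\mathcal A^u,\mathcal C')$ recursively for every child $\mathcal C'$, and return the best combined solution. By (2), the loss is at most $\zeta+(h-1)\zeta$. Each node of $\mathcal C$ is visited $\rho^{O(h\log\rho)}$ times, and $h$ is constant. ∎

**Proof of Theorem 2.1.** We may assume that $\varepsilon<1$. Set
$$h=1+\lceil1/\delta\rceil,\quad \zeta=\frac{\varepsilon}{h+9},\quad B=\Big\lceil\big(4k(h+2)/\zeta\big)^{1/(h-1)}\Big\rceil,\quad r=\lceil h\ln(2/\zeta)\rceil .$$
Every union of cells considered below is $k'$-ordered, where $k'=(h+1)r^2B^h=O(k^{1+\delta})$.

Apply Lemma 3.2 with $K=2k'+1$, and compute all values using $\overline W$. Then $\rho=k^{O(1)}$. Taking $F=1-Z$, we see that (1) remains true up to $2\zeta$ for every $k'$-ordered $Z$.

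Lemma 3.1, applied to an optimal solution, gives $(1,B)$-hierarchies $\mathcal A^*$ and $\mathcal C^*$ and a union of their cells with error at most $\operatorname{opt}_k+\zeta$. Hence
$$\operatorname{val}(\mathcal A^*,\mathcal C^*)\ge\mathbb E[1-D_{ij}]-\operatorname{opt}_k-3\zeta .$$

Let $T$ be the probe that Lemma 3.3 gives for $(\mathcal A^*,\mathcal C^*)$. For this probe, step 2 finds $\mathcal A$ with $\operatorname{val}(\mathcal A,T)\ge\operatorname{val}(\mathcal A^*,T)-\zeta$. Applying Lemma 3.3 with the set $u$ that attains $\operatorname{val}(\mathcal A,T)$, we obtain
$$\operatorname{val}(\mathcal A,\mathcal C^*)\ge\operatorname{val}(\mathcal A^*,\mathcal C^*)-2\zeta.$$
Now exchange rows and columns, with $\mathcal A$ fixed and $\mathcal C^*$ as the competitor. The same argument shows that step 3 finds $\mathcal C$ with $\operatorname{val}(\mathcal A,\mathcal C)\ge\operatorname{val}(\mathcal A,\mathcal C^*)-2\zeta$.

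Step 4 loses at most $h\zeta$, and returning from $\overline W$ to $W$ loses at most $2\zeta$. The output therefore has error at most $\operatorname{opt}_k+(h+9)\zeta=\operatorname{opt}_k+\varepsilon$.

There are $k^{O(\log k)}$ probes on each side. Each use of Lemma 3.4 or Lemma 3.5 takes $k^{O(\log k)}(nm)^{O(1)}$ time. ∎

### A.2 Nearly noiseless data

**Proof of Lemma 4.1.** In any family of nodes of a hierarchy, the topmost members are disjoint and have the same union as the whole family. We use this fact first within rows and then within columns.

(a) Put $\beta=\sqrt\theta$. In each row of $D$, fill with ones every column node in which that row has zero-density at most $\beta$. This changes a set of measure at most $\beta$. In each column of the resulting matrix, do the same with the row nodes. This again changes measure at most $\beta$.

Let $A\times C$ be $\theta$-clean. By Markov's inequality, all but a $\beta$-fraction of the rows of $A$ are filled on $C$ in the first pass. The second pass then fills all of $A\times C$.

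(b) In each row, mark the column nodes in which the set has density at least $\theta/2$. The marked entries have measure at most $2\tau/\theta$. In each column, take the row nodes in which the marked entries have density at least $\theta/2$. Together, these have measure at most $4\tau/\theta^2$.

If the set has density above $\theta$ in $A\times C$, then at least a $\theta/2$-fraction of the rows of $A$ are marked on all of $C$. Hence the whole cell is taken. ∎

**Proof of Lemma 4.2.** Put $\Lambda=\varepsilon/\theta$ and $\theta'=2\theta/\varepsilon$. Fix $\mathcal A^*$ and $\mathcal C$. Let $d_a(i,j)$ be the zero-density of row $i$ on the level-$(h-a)$ node containing column $j$. Let $\operatorname{cov}_\theta(\mathcal A;j)$ be the fraction of rows $i$ with $D_{ij}=1$ and $(i,j)\in U_\theta$. Its average over $j$ is $\operatorname{cov}_\theta(\mathcal A,\mathcal C)$.

*Choosing representative columns.* A *witness* $S$ consists of a row $i$ and $h+1$ lists, each of $O(\log(h/\varepsilon)/\theta^2)$ rows. Set $\phi(S,j)=1$ if $D_{ij}=1$ and, for some $a$, the average of $d_a(\cdot,j)$ over the $a$th list is at most $2\theta'$. Otherwise set $\phi(S,j)=0$.

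A hierarchy $\mathcal A$ defines a random witness: choose $i$ uniformly, and fill the $a$th list with independent uniform rows from the level-$a$ node of $i$. Given $i$ and $j$, Hoeffding's inequality shows that, with probability at least $1-\varepsilon$, every list average is within $\theta'$ of the zero-density of the corresponding cell. Thus, for every $\mathcal A$ and $j$,
$$\operatorname{cov}_{\theta'}(\mathcal A;j)-\varepsilon\le\mathbb E_S\phi(S,j)\le\operatorname{cov}_{3\theta'}(\mathcal A;j)+\varepsilon.$$

The logarithm of the number of witnesses is $(h\log(nm)/\theta)^{O(1)}$. By Hoeffding's inequality and a union bound, there are $N=(h\log(nm)/\theta)^{O(1)}$ columns $j_1,\dots,j_N$ that estimate, within $\varepsilon$, the mean of $\operatorname{cov}_\theta(\mathcal A^*;\cdot)$ and the mean of every $\phi(S,\cdot)$. Consequently, every hierarchy $\mathcal A$ satisfies
$$\frac1N\sum_t\operatorname{cov}_{\theta'}(\mathcal A;j_t)\le\operatorname{cov}_{3\theta'}(\mathcal A,\mathcal C)+3\varepsilon.\tag{8}$$
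Similarly, for each $t$ and $a$, some list of $O(\log(2n)/\theta^2)$ columns gives empirical densities $\hat d_a(i,t)$ within $\theta$ of $d_a(i,j_t)$ for all rows $i$.

*The algorithm.* Enumerate all choices of the columns $j_t$ and of these lists. For each choice, apply Lemma 3.4 with $B=2$, $G=\Lambda$, $\zeta=\varepsilon$, labels $\sigma_a\subseteq[N]$, and
$$g_i(\sigma_0,\dots,\sigma_h)=\frac1N\sum_{t\in\sigma_0\cup\dots\cup\sigma_h}\big(D_{ij_t}-\Lambda\,\hat d_{a(t)}(i,t)\big),$$
where $a(t)$ is the least $a$ with $t\in\sigma_a$. The running time and the value of $r$ are as claimed. Let $\mathcal A$ be the output for the correct choice.

*Its payoff is large.* In $\mathcal A^*$, put $t$ in the labels of the topmost nodes whose cell through column $j_t$ is $\theta$-clean. These nodes are disjoint, and $\hat d$ averages at most $2\theta$ on each of them. This labelling has payoff at least
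$$\frac1N\sum_t\operatorname{cov}_\theta(\mathcal A^*;j_t)-2\Lambda\theta\ge\operatorname{cov}_\theta(\mathcal A^*,\mathcal C)-3\varepsilon.$$
Hence $\mathcal A$ has payoff at least $\operatorname{cov}_\theta(\mathcal A^*,\mathcal C)-4\varepsilon$.

*Its payoff certifies coverage.* Fix $t$ and consider a topmost node of $\mathcal A$ whose label contains $t$. It contributes positively only if $\hat d$ averages at most $1/\Lambda$ on it. In that case its cell through $j_t$ has zero-density at most $1/\Lambda+\theta\le\theta'$. The payoff of $\mathcal A$ is therefore at most the left side of (8). Since $3\theta'=6\theta/\varepsilon$, the lemma follows. ∎

**Proof of Theorem 2.2.** Let $h$ be the least positive integer with $4k(h+2)2^{1-h}\le\varepsilon$. Then $h=O(\log(k/\varepsilon))$ and $2^h=O(kh/\varepsilon)$.

Apply Lemma 3.1 with $B=2$ to an optimal $Z^*$, obtaining $\mathcal A^*$ and $\mathcal C^*$. Every zero of $D$ in a cell contained in $Z^*$ is an error of $Z^*$. By Lemma 4.1(b), those of these cells that are not $\varepsilon^4$-clean cover measure at most $4\varepsilon$. Thus the $\varepsilon^4$-clean cells cover all ones of $D$ except for measure at most $\varepsilon^9+\varepsilon+4\varepsilon\le6\varepsilon$.

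Apply Lemma 4.2 to the rows with $\theta=\varepsilon^4$, and to the columns with $\theta=6\varepsilon^3$. Replacing first $\mathcal A^*$ and then $\mathcal C^*$, we find a pair from the two lists whose $36\varepsilon^2$-clean cells miss ones of measure at most $20\varepsilon$. By Lemma 4.1(a), these cells cover zeros of measure at most $12\varepsilon$.

We try all pairs and return the set $U_{36\varepsilon^2}$ with the smallest error. It is a union of at most $(h+1)r^22^h=O(k\varepsilon^{-2}h^4)$ cells. ∎

### A.3 Lower bounds

**Proof of Lemma 5.2.** Apply Theorem 5.1 with $s/2$, and duplicate labels until $R$ is prime. For (a), if one side has at most $\nu/\log\nu$ vertices, we decide the instance in $2^{o(\nu)}$ time by enumerating the labels of that side. We may therefore assume in (a) that both sides are larger, so that the two degrees $d_1,d_2$ are $\nu^{o(1)}$.

Replace every left vertex by $d_1$ copies, every right vertex by $d_2$ copies, and every edge by a complete bipartite graph. The sides now have equal size, and the graph is regular. The value is unchanged, as we see by labelling each original vertex like a random copy of it.

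To remove any parallel edges, take the least prime $f\ge\max(d_1d_2,4/s^2)$, and number parallel edges by distinct $c\in\mathbb F_f$. Replace each vertex by copies indexed by $\mathbb F_f^2$. Replace an edge numbered $c$ by the edges between copies $(\alpha,\beta)$ and $(\alpha',\beta')$ with $\beta+\beta'+\alpha\alpha'=c$.

Each such gadget is $f$-regular. Two distinct copies on one side have one common neighbour if their first coordinates differ, and none otherwise. The second singular value is therefore $\sqrt f$. By the expander mixing lemma and Cauchy–Schwarz over the right labels, the value grows by at most $f^{-1/2}\le s/2$. Value $1$ is preserved.

We now have a simple $d$-regular graph with $N$ vertices per side. Singleton groups prove (b).

In (a) we have $d=\nu^{o(1)}$ and $N=\nu^{1\pm o(1)}$. Pad each side to size $2^t$, where $N\le2^t<2N$, and identify it with $\mathbb F_{2^t}$. Let $p$ be a power of two with $2\sqrt{|E|}\le p<4\sqrt{|E|}$. On each side independently, choose a random nonzero $c$, and group the vertices $x$ by the first $\log_2p$ bits of $cx$.

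The groups have size $q=2^t/p=\nu^{1/2\pm o(1)}$, and two distinct vertices share a group with probability at most $1/p$. An edge thus fails to be lonely with probability at most $2d/p+|E|/p^2$, which is at most $1/2$ for large $\nu$. Trying all pairs of multipliers, we find a grouping with at least $|E|/2\ge p^2/32$ lonely edges. ∎

**Proof of Lemma 5.3.** Let $Z$ have at most $L$ distinct rows and columns, and put $\hat Z=2Z-1$. Define $\Gamma=R\,\mathbb E[\hat Z\chi_\xi]$, with the expectation over a uniformly random active entry. The errors in the active blocks have measure
$$\mu\big(1/2-\Gamma/(2R)\big).\tag{9}$$
We begin with two estimates that hold in every active block.

First,
$$\Big|R\,\mathbb E[\hat Z\chi_\xi]-\mathbb E\Big[\hat Z\sum_a\chi_a\Big]\Big|\le0.05.\tag{10}$$
To see this, fix all coordinates except $x_0$ and $y_0$, and let $\omega$ be a primitive $R$th root of unity. Then
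$$R\chi_\xi-\sum_a\chi_a=\sum_a\chi_a\sum_{c\ne0}\omega^{c(\xi-a)}.$$
For $c\neq0$, the matrix $(\omega^{c\langle x_0,y_0\rangle})$ has spectral norm $R^{w/2}$. The restriction of $\hat Z$ has rank at most $L$, and hence nuclear norm at most $\sqrt L\,R^w$. Each of the fewer than $R^2$ terms therefore contributes at most $\sqrt{L/R^w}$. The choice of $w$ gives (10).

Second, if $a\ne a'$ and $\Omega$ is a product of a row set and a column set, then
$$|\mathbb E[\mathbf 1_\Omega\chi_a\chi_{a'}]|\le2^{-b/2}.\tag{11}$$
Indeed, fix all coordinates except $x=x_{u,a}$ and $y=y_{v,\pi_e(a)}$. Then $\mathbf 1_\Omega\chi_{a'}$ is a function of $x$ times a function of $y$, both bounded by $1$, while $\chi_a$ is a $2^b\times2^b$ Hadamard matrix.

*Games of value 1.* Let $\lambda$ be a satisfying labelling. Sort each row band by the tuple of attributes $x_{u,\lambda(u)}$, and each column band by the tuple of attributes $y_{v,\lambda(v)}$. Each band splits into $2^{bq}$ intervals.

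Put $\hat Z=\chi_{\lambda(u)}$ in the block of each lonely edge $(u,v)$, and $Z=0$ elsewhere. Then $Z$ is constant on products of intervals, so it uses at most $|E|4^{bq}\le k$ tiles. By (10) and (11), $\Gamma\ge1-R2^{-b/2}-0.05\ge0.9$. The first claim follows from (9).

*Games of value at most $s$.* Partition each row band into at most $L$ *classes* of identical rows of $Z$. Call the attribute $(u,a)$ *heavy* for row $i$ if at least a $2^{-b/2}$-fraction of the class of $i$ shares its value of $x_{u,a}$.

A class has at most $2^{b/2}$ heavy values for each attribute. By a union bound over classes and sets of attributes, the fraction of a band having at least $\ell q$ heavy attributes is at most
$$L\cdot2^{Rq}\cdot2^{-b\ell q/2}=2^{(R-\kappa b)q}\le2^{-b/2}.$$
For these exceptional rows, put $\mathcal L_u(i)=\emptyset$ for all $u$. For the other rows, let $\mathcal L_u(i)$ be the set of labels $a$ such that $(u,a)$ is heavy. Define lists $\mathcal L_v(j)$ for the columns in the same way. In the block of $e=(u,v)$, put
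$$I_e(i,j)=\{a\in\mathcal L_u(i):\pi_e(a)\in\mathcal L_v(j)\}.$$

We show that only the labels in $I_e$ matter. Fix $a$ and a row class, and let $P(x)$ be the frequency of the value $x_{u,a}=x$ in that class. By Cauchy–Schwarz and Parseval's identity,
$$\mathbb E_y\Big|\sum_{x:P(x)<2^{-b/2}}P(x)(-1)^{\langle x,y\rangle}\Big|\le\Big(\sum_{x:P(x)<2^{-b/2}}P(x)^2\Big)^{1/2}\le2^{-b/4}.$$
In each column, $\hat Z$ is constant on the class. Hence discarding the rows for which $(u,a)$ is not heavy changes $\mathbb E[\hat Z\chi_a]$ by at most $2^{-b/4}$. The same argument then applies to the columns for which $(v,\pi_e(a))$ is not heavy. Discarding the exceptional rows and columns costs at most $2\cdot2^{-b/2}$. Summing over $a$,
$$\mathbb E\Big[\hat Z\sum_a\chi_a\Big]\le\mathbb E\Big|\sum_{a\in I_e}\chi_a\Big|+4R2^{-b/4}.$$

The two lists split the block into at most $4^R$ product sets $\Omega$, and $I_e$ is constant on each. By Cauchy–Schwarz and (11),
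$$\mathbb E\Big[\mathbf 1_\Omega\Big|\sum_{a\in I_e}\chi_a\Big|\Big]\le\sqrt{\Pr\Omega}\,\sqrt{|I_e|\Pr\Omega+R^22^{-b/2}}\le\sqrt{|I_e|}\,\Pr\Omega+R2^{-b/4}\sqrt{\Pr\Omega}.$$
Since $\sum_\Omega\sqrt{\Pr\Omega}\le2^R$, inequality (10) and the choice of $b$ give
$$\Gamma\le\mathbb E_{e\text{ lonely}}\,\mathbb E_{i,j}\sqrt{|I_e(i,j)|}+0.1.\tag{12}$$

Choose one uniformly random row or column from every band, independently. This gives a list to every vertex, and hence a set $I_e$ to every edge. For lonely edges, $I_e$ has the same distribution as in (12). Fix any outcome.

The lists on each side have total size at most $p\ell q\le2\ell N$. By regularity, each endpoint of a uniformly random edge has expected list size at most $2\ell$. In particular, $\mathbb E_e|I_e|\le2\ell$.

Put $\ell'=1000\ell^2$. At most a $4\ell/\ell'$-fraction of the edges have an endpoint whose list is longer than $\ell'$. A random label from each nonempty list satisfies each remaining edge having $I_e\ne\emptyset$ with probability at least $\ell'^{-2}$. Therefore $\Pr_e[I_e\ne\emptyset]\le4\ell/\ell'+\ell'^2s$. By Cauchy–Schwarz,
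$$\mathbb E_e\sqrt{|I_e|}\le\sqrt{2\ell\,(4\ell/\ell'+\ell'^2s)}=0.1.$$
At least half of the edges are lonely, so (12) gives $\Gamma\le0.3$. The second claim follows from (9). ∎

**Proof of Theorem 2.3.** Take $s$ as in Section 5.2, take $R$ from Lemma 5.2, and put $\varepsilon=1/(200R)$. A $k^\kappa$-ordered matrix has at most $L$ distinct rows and columns. The two cases of Lemma 5.3 are separated by $0.3\mu/R$. The matrix has $n=m=p\,2^{bRq}R^w\ge k$.

(a) Use Lemma 5.2(a). Then $\mu\ge1/32$, so the separation exceeds $\varepsilon$. For large $\nu$, the integer $b$ is a constant, and $\log n=O(q+\log p)\le\nu^{1/2+o(1)}$. The assumed algorithm would decide 3SAT in $2^{o(\nu)}$ time.

(b) Use Lemma 5.2(b). Then $q=1$ and $b=O(\log|E|)$, so $D$ has polynomial size. Since $\operatorname{opt}_k\le\mu$, the separation exceeds $\varepsilon\operatorname{opt}_k$. ∎

### A.4 Cyclic and symmetric decompositions

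**Proof of Theorem 6.1.** A cyclic tile is a union of at most four ordinary tiles, and every ordinary tile is cyclic. The cyclic case therefore follows from Theorem 2.1 with $4k$ in place of $k$.

In both symmetric cases, an optimal matrix is a union of at most $8k$ ordinary tiles under one common order of the rows and columns. Let $g=\lceil4/\varepsilon\rceil$. If $n<g$, we use one tile for each one of $D$. Otherwise, split the indices into nonempty groups $V_1,\dots,V_g$ of size at most $2n/g$. We output zeros on the diagonal blocks $V_p\times V_p$, which costs at most $2/g\le\varepsilon/2$.

Choose $h,B,r,k'$ as in the proof of Theorem 2.1, with $8k$ in place of $k$ and a sufficiently small constant $\zeta$. Since the order is common, the proof of Lemma 3.1 gives the same hierarchy on the rows and the columns. Let $\mathcal A_p^*$ be its restriction to $V_p$.

Compress each block $V_p\times V_q$ with $p<q$ by Lemma 3.2, and use its transpose for $V_q\times V_p$. For hierarchies $\mathcal A_p$ on the groups, define
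$$\Psi(\mathcal A_1,\dots,\mathcal A_g)=\sum_{p<q}\frac{2|V_p||V_q|}{n^2}\operatorname{val}(\mathcal A_p,\mathcal A_q).$$

For each $p$ we build a list of candidate hierarchies on $V_p$. Enumerate all tuples of probes $(T_q)_{q\ne p}$, where $T_q$ is a probe on $V_q$. For each tuple, apply Lemma 3.4. A label is now a tuple of node sets, one for each $T_q$. The payoff is the sum of the payoffs (3), weighted as in $\Psi$. The weights sum to at most one, and there are still $k^{O(1)}$ labels.

Replace $\mathcal A_1^*,\dots,\mathcal A_g^*$ by candidates, one at a time. When replacing $\mathcal A_p^*$, let $T_q$ be the probe that Lemma 3.3 gives for $\mathcal A_p^*$ and the current hierarchy on $V_q$. The weighted sum of the resulting inequalities shows that the candidate for this tuple decreases $\Psi$ by at most $2\zeta$. Hence some tuple of candidates has value at least $\Psi(\mathcal A_1^*,\dots,\mathcal A_g^*)-2g\zeta$.

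We try all $k^{O(\log k)}$ tuples of candidates. For each, we apply Lemma 3.5 to the blocks with $p<q$ and mirror the selected cells. Concatenating the depth-first orders of the groups gives one order in which both sides of every cell are intervals. The result is thus a symmetric factorization with at most $g^2k'=O(k^{1+\delta})$ factors.

As in the proof of Theorem 2.1, the best of these factorizations exceeds the optimal error by at most $\varepsilon/2+O(g+h)\zeta$. This is at most $\varepsilon$ when $\zeta$ is small enough. ∎
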